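\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{definition}{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Short Convergence Proofs for Linearized Bregman Iterations\\ under the Lipschitz-like Convexity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Zhang and Yang gave two main convergence theorems for linearized Bregman iterations under a Lipschitz-like convexity condition, one for convex and one for nonconvex losses. We derive both from a single Armijo-type inequality. In the convex case, the Bregman distances to the iterates converge on the solution set to a strictly convex function. This function gives both the convergence of the iterates and the identity of their limit, even on the boundary of the domain. In the nonconvex case, the Kurdyka--{\L}ojasiewicz inequality is used once, in its local form, and criticality follows from a linear recursion. Several hypotheses turn out to be unnecessary. We also supply a normalization that is missing from the original convex statement.
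\end{abstract}

\section{Introduction}
An underdetermined system $Ax=b$ does not determine the signal that produced the data $b$. One therefore pairs a loss $E$, which measures the misfit, with a convex regularizer $R$, such as the $\ell_1$ norm, which expresses a preference among solutions. For an iterative method built from $E$ and $R$ there are two basic questions. Does the whole sequence of iterates converge? If so, which point does it select?

\subsection{Linearized Bregman iterations}
The linearized Bregman iterations \cite{YOGD} take the form
\begin{equation}\label{LB}
x^{k+1}=\arg\min_x\Big\{\langle\nabla E(x^k),x-x^k\rangle+\frac1{2\delta}\|x-x^k\|^2+\mu D_R^{p^k}(x,x^k)\Big\},
\end{equation}
where $D_R^{p^k}$ is the Bregman distance of $R$. For the least-squares loss and zero initialization, Cai, Osher and Shen \cite{COS} identified the limit as the minimizer of $\mu R+\frac1{2\delta}\|\cdot\|^2$ on $\{x:Ax=b\}$. Benning, Betcke, Ehrhardt and Sch\"onlieb \cite{BBES} treated nonconvex losses with Lipschitz gradient. They applied the Kurdyka--{\L}ojasiewicz (KL) method of \cite{BST} to a surrogate function involving the conjugate $R^*$.

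\subsection{Convergence without a Lipschitz gradient}
Zhang, Zhang and Yang \cite{ZZY} replaced the quadratic term of \eqref{LB} by the Bregman distance of a Legendre function $h$. In place of a Lipschitz gradient they required that $Lh-E$ be convex, as in \cite{BBT,BSTV}. Their main results are a selection theorem for convex $E$ \cite[Theorem 4.1]{ZZY} and a finite length theorem for nonconvex $E$ \cite[Theorem 4.2]{ZZY}. The proofs pass through the eight lemmas of their Section 4 and the uniformized KL lemma of \cite{BST}.

We know of no other proof of either theorem in full. On the convex side, the closest work is by Dai, Deng and Zhang \cite{DDZ}, who assume a Lipschitz gradient and a finite, strongly convex mirror function. Like \cite{ZZY}, they first prove convergence and then identify the limit through a bound on the dual iterates. No such bound is available when the limit lies on the boundary of $\dom h$. Gunasekar, Lee, Soudry and Srebro \cite[Theorem 1]{GLSS} identify the limit of smooth mirror descent, assuming that it converges to a solution.

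On the nonconvex side, the abstract theorem of Bonettini, Ochs, Prato and Rebegoldi \cite[Theorem 5]{BOPR} offers another route to finite length, once its six conditions are verified. Its proof uses a lemma on the cluster set and the uniformized KL lemma. It yields stationarity only when the auxiliary sequence, here $\{p^k\}$, is known to converge.

\subsection{Contribution and organization}
We prove both main theorems of \cite{ZZY} from one short lemma and textbook convex analysis.
\begin{itemize}
\item For convex $E$, we pass to the limit in the Bregman distance to $x^k$, regarded as a function on the solution set. The limit function is strictly convex and vanishes at every cluster point. Along $\ker A$ it differs from the initial function by a constant. This gives Theorem \ref{thm1}, with no quasi-Fej\'er lemma, no bound on dual iterates and no estimate of residuals. It also identifies limits on the boundary, which \cite{ZZY} leaves undescribed.
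\item For nonconvex $E$, we sum the long steps separately near each cluster point. This gives Theorem \ref{thm2}, with no descent property of the surrogate, no uniformized KL lemma and no second KL argument for the dual sequence. The limit is critical without any assumption on $R^*$.
\end{itemize}
The convex theorem is false as printed in \cite{ZZY}, because its proof drops a term involving $\nabla h(0)$. We prove it with this term included, and give a counterexample to the printed form after Corollary \ref{cor1}.

Several ingredients are borrowed. That the decrease of a Bregman distance can be the same for all solutions is familiar from iterative scaling \cite{Csiszar,Byrne} and from mirror descent \cite{AH}. That strict convexity makes certain axioms on Bregman distances redundant goes back to \cite{SS}. The surrogate and its subgradient come from \cite{BBES,ZZY}. The distinction between long and short steps appears in \cite{AB}. Combining descent of one function with the KL inequality of a larger one is the idea behind condition [H2] of \cite{BOPR}. Our contribution is the direct route from these ideas to the two theorems.

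Section \ref{s2} fixes notation and Section \ref{s3} recalls the method. Section \ref{s4} contains the proofs. Section \ref{s5} revisits the two examples of \cite{ZZY}, and Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}
Let $\EE$ be a Euclidean space. We use the following facts about a proper lower semicontinuous (lsc) convex function $R$ \cite[Theorems 10.1, 23.5, 24.4, 24.7]{Rock}. The subdifferential $\partial R$ is monotone and has closed graph. On compact subsets of $\inte\dom R$, the function $R$ is continuous and $\partial R$ is bounded. Finally,
\begin{equation}\label{fenchel}
q\in\partial R(z)\iff z\in\partial R^*(q)\iff R(z)+R^*(q)=\langle q,z\rangle.
\end{equation}

\subsection{The Bregman distances}
For $q\in\partial R(z)$, put
\[
D_R^q(x,z):=R(x)-R(z)-\langle q,x-z\rangle\ge0.
\]
A proper lsc convex function $h$ is of \emph{Legendre type} if it is differentiable and strictly convex on $\inte\dom h\ne\emptyset$, and $\|\nabla h(z)\|\to\infty$ as $z$ approaches any boundary point of $\dom h$ from the interior. For such $h$ we write $D_h(x,z)$, the subgradient being $\nabla h(z)$. The \emph{symmetry coefficient} $\alpha\in[0,1]$ of \cite{BBT} is the infimum of $D_h(z,x)/D_h(x,z)$ over distinct $x,z\in\inte\dom h$. Thus, on $\inte\dom h$,
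\begin{equation}\label{sym}
\langle\nabla h(x)-\nabla h(z),x-z\rangle=D_h(x,z)+D_h(z,x)\ge(1+\alpha)D_h(x,z).
\end{equation}

\subsection{The Lipschitz-like convexity condition}
Let $E$ be differentiable on $\inte\dom h$. Condition \textbf{(LC)} of \cite{BBT} asks that $Lh-E$ be convex on $\inte\dom h$ for some $L>0$. The gradient inequality for $Lh-E$ then reads
\begin{equation}\label{LC}
E(x)\le E(z)+\langle\nabla E(z),x-z\rangle+LD_h(x,z),\qquad x,z\in\inte\dom h.
\end{equation}

\section{The algorithmic framework}\label{s3}
Fix $\beta\ge0$ and put $f_\beta:=E+\beta R$. Given $x^0\in\inte\dom h$, $p^0\in\partial R(x^0)$ and parameters $\delta^k,\mu^k>0$, the method of \cite{ZZY} computes
\begin{equation}\label{alg}
x^{k+1}=\arg\min_x\Big\{\langle\nabla E(x^k),x-x^k\rangle+\beta R(x)+\frac1{\delta^k}D_h(x,x^k)+\mu^kD_R^{p^k}(x,x^k)\Big\}
\end{equation}
and defines $p^{k+1}$ by
\begin{equation}\label{opt}
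\nabla E(x^k)+\beta p^{k+1}+\mu^k(p^{k+1}-p^k)+\frac1{\delta^k}\big(\nabla h(x^{k+1})-\nabla h(x^k)\big)=0.
\end{equation}
As in \cite{ZZY}, the theorems concern a sequence generated in this way. The minimizer in \eqref{alg} exists, for example, when $h$ is supercoercive. Under Assumption \ref{A1} below, the optimality condition of \eqref{alg} gives $x^{k+1}\in\inte\dom h$ and $p^{k+1}\in\partial R(x^{k+1})$ \cite[Theorems 23.8, 26.1]{Rock}. Only these two inclusions and \eqref{opt} will be used.

Throughout, the stepsizes satisfy
\begin{equation}\label{step}
L\delta^k\le(1-\theta)(1+\alpha)\quad\text{for a fixed }\theta\in(0,1).
\end{equation}
This covers the whole range allowed in \cite[(4.8a)]{ZZY}: take $\theta=\omega/(1+\alpha)$, with $\omega$ as defined there.

\section{Convergence analysis}\label{s4}

\subsection{Assumptions and the key lemma}
The first assumption is part of \cite[Assumption 4.1]{ZZY}.
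\begin{assumption}\label{A1}
The function $h$ is of Legendre type. The function $R$ is proper, lsc and convex, with $\dom\partial R\supset\inte\dom h$. The function $E$ is proper and lsc, finite and continuous on $\dom h$, and differentiable on $\inte\dom h$. Condition \textbf{(LC)} holds.
\end{assumption}

The second is needed only in the convex case.
\begin{assumption}\label{A2}
The set $\dom h$ is closed and $h$ is strictly convex on it. For each $u\in\dom h$:
\begin{itemize}
\item[(i)] a sequence $\{z^j\}\subset\inte\dom h$ is bounded if $\{D_h(u,z^j)\}$ and $\{D_R(u,z^j)\}$ are both bounded;
\item[(ii)] if $\{z^j\}\subset\inte\dom h$ converges to $u$, then $D_h(u,z^j)\to0$ and $D_R(u,z^j)\to0$. In particular, $R(u)<\infty$.
\end{itemize}
\end{assumption}
Items (i) and (ii) follow from \cite[Assumption 4.2(i),(ii)]{ZZY}. As there, they are applied only to iterates, with the subgradients $p^k$ in $D_R$.

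Strict convexity on $\dom h$ is no added restriction, since \cite[Section 3]{ZZY} takes $h$ strongly convex on its domain. It also follows from (ii) and the converse implication ``$D_h(u,z^j)\to0\Rightarrow z^j\to u$'', which the proof of \cite[Lemma 4.4]{ZZY} uses at arbitrary points of $\dom h$. Indeed, if $h$ is affine on $[u,v]$ and $z^j\to\frac{u+v}2$, then $D_h(u,z^j)+D_h(v,z^j)=2D_h(\frac{u+v}2,z^j)\to0$, which forces $u=v$.

Our only lemma says that each step achieves a fixed fraction of the decrease predicted by linearization.
\begin{lemma}[Armijo inequality]\label{key}
Let Assumption \ref{A1} hold, and put $S_k:=\langle\nabla E(x^k)+\beta p^{k+1},x^k-x^{k+1}\rangle$. Then
\[
f_\beta(x^k)-f_\beta(x^{k+1})\ \ge\ \theta S_k\ \ge\ \theta LD_h(x^{k+1},x^k).
\]
\end{lemma}
\begin{proof}
Take the inner product of \eqref{opt} with $x^k-x^{k+1}$. Monotonicity of $\partial R$ and \eqref{sym} give $\delta^kS_k\ge(1+\alpha)D_h(x^{k+1},x^k)$. By \eqref{step},
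\[
LD_h(x^{k+1},x^k)\le(1-\theta)S_k\le S_k.
\]
Now \eqref{LC} and the subgradient inequality for $R$ at $x^{k+1}$ give
\[
f_\beta(x^k)-f_\beta(x^{k+1})\ge S_k-LD_h(x^{k+1},x^k)\ge\theta S_k.\qedhere
\]
\end{proof}

\subsection{Convergence for convex optimization}
In this subsection $\beta=0$, $\delta^k\equiv\delta$ and $\mu^k\equiv\mu$. Put
\[
g:=h+\delta\mu R,\qquad y^k:=\nabla h(x^k)+\delta\mu p^k,\qquad \cX_0:=\arg\min\{E(x):x\in\dom h\}.
\]
Then \eqref{opt} becomes $y^{k+1}=y^k-\delta\nabla E(x^k)$. We write $\ell(Ax)$ for the loss denoted by $E(Ax,b)$ in \cite{ZZY}.

\begin{theorem}\label{thm1}
Let Assumptions \ref{A1} and \ref{A2} hold. Suppose that $E=\ell\circ A$ is convex, where $A$ is linear, and that $\cX_0\ne\emptyset$. Then $\{x^k\}$ converges to a point $x^*\in\cX_0$, which is the unique minimizer of $g-\langle y^0,\cdot\rangle$ on
\[
Z:=\{u\in\dom h:Au=Ax^*\}.
\]
Moreover, $Z=\cX_0$ if $\ell$ has exactly one minimizer on $\ran A$ and $\dom h$ contains a global minimizer of $E$.
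\end{theorem}

\begin{proof}
On $\dom h$, consider the nonnegative functions
\[
H_k(u):=D_h(u,x^k)+\delta\mu D_R^{p^k}(u,x^k)=g(u)-g(x^k)-\langle y^k,u-x^k\rangle.
\]
The difference $H_{k+1}-H_k$ is affine with slope $\delta\nabla E(x^k)$. It is nonpositive at $x^{k+1}$, where $H_{k+1}$ vanishes. Put $e_k:=E(x^k)-\min_{\dom h}E\ge0$. For $u\in\cX_0$, convexity of $E$ and Lemma \ref{key} give
\[
H_{k+1}(u)-H_k(u)\le\delta\langle\nabla E(x^k),u-x^{k+1}\rangle\le-\delta e_k+\delta S_k\le-\delta e_k+\frac\delta\theta(e_k-e_{k+1}).
\]
So the nonnegative sequence $H_k(u)+\frac\delta\theta e_k$ decreases by at least $\delta e_k$ at step $k$. Hence $e_k\to0$, and
\[
H(u):=\lim_{k\to\infty}H_k(u)\in[0,\infty)
\]
exists for every $u$ in the convex set $\cX_0$. Since $H-g$ is a pointwise limit of affine functions, $H$ is strictly convex on $\cX_0$. In particular it has at most one zero.

By Assumption \ref{A2}(i), $\{x^k\}$ is bounded. Each cluster point lies in $\cX_0$, because $\dom h$ is closed, $E$ is continuous on it and $e_k\to0$. By Assumption \ref{A2}(ii), each cluster point is a zero of $H$. Thus $\{x^k\}$ converges to a point $x^*$, the unique minimizer of $H$.

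As $E$ is constant along $\ker A$, we have $Z\subset\cX_0$ and $\nabla E(x^k)\perp\ker A$. Every $H_{k+1}-H_k$ is therefore constant on $Z$, and so is $H-H_0$. Hence $x^*$ is the unique minimizer on $Z$ of $H_0$, which equals $g-\langle y^0,\cdot\rangle$ up to a constant.

Under the last two hypotheses, every point of $\cX_0$ minimizes $E$ globally. So $A$ maps all of $\cX_0$ to the one minimizer of $\ell$ on $\ran A$, and $\cX_0=Z$.
\end{proof}

The first main theorem of \cite{ZZY} is the following special case.

\begin{corollary}\label{cor1}
In the setting of Theorem \ref{thm1}, let $A$ be surjective and let $\hat u$ minimize $\ell$. Suppose that
\begin{equation}\label{growth}
\psi\big(\ell(u)-\ell(\hat u)\big)\ge\|u-\hat u\|\qquad\text{for all }u\in\dom\ell,
\end{equation}
where $\psi(t_j)\to0$ whenever $t_j\to0$. Let $x^0=p^0=0$, with $\nabla h(0)\in\ran A^T$. Then $\{x^k\}$ converges, and its limit is a boundary point of $\dom h$ or the unique minimizer $\hat x$ of $\mu R+\frac1\delta h$ on $\cX_0$.
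\end{corollary}
\begin{proof}
Since $\psi(0)=0$, \eqref{growth} shows that $\hat u$ is the only minimizer of $\ell$. If $x^*\in\inte\dom h$, then $x^*$ is a local, hence global, minimizer of the convex function $E$, so $Z=\cX_0$. Finally, $y^0=\nabla h(0)\in\ran A^T$, so $\langle y^0,\cdot\rangle$ is constant on $Z$.
\end{proof}

The condition on $\nabla h(0)$ holds for $h=\frac12\|\cdot\|^2$. It is absent from the statement in \cite{ZZY}, but the proof there takes the initial dual variable to be zero in \cite[(4.19)]{ZZY}. A range condition of this kind is explicit in \cite[Theorem 4.2]{DDZ}, and it cannot be omitted. On $\RR^2$, take
\[
h(x)=\tfrac12x_1^2+\tfrac12(x_2-1)^2,\quad R(x)=\tfrac12\|x\|^2,\quad Ax=x_1,\quad \ell(u)=\tfrac12u^2,\quad \delta=\mu=1.
\]
All hypotheses printed in \cite{ZZY} hold, with $L=\alpha=1$ and $\psi(t)=\sqrt{2|t|}$. Yet $x^k\equiv0$, whereas $\hat x=(0,\frac12)$. Theorem \ref{thm1} gives the correct limit for every initialization.

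\subsection{Convergence for nonconvex optimization}
We return to general $\beta$, $\delta^k$ and $\mu^k$. For $\mu>0$, the surrogate function of \cite{BBES,ZZY} is
\[
F(x,q):=E(x)+(\beta+\mu)R(x)+\mu R^*(q)-\mu\langle x,q\rangle.
\]
Over $\inte\dom h$ it is the sum of a differentiable function and a convex one. Hence, for $x\in\inte\dom h$, $p\in\partial R(x)$ and $q\in\partial R(z)$, \eqref{fenchel} gives
\begin{equation}\label{sur}
F(x,q)=f_\beta(x)+\mu D_R^q(x,z),\qquad
\big(\nabla E(x)+\beta p+\mu(p-q),\ \mu(z-x)\big)\in\partial F(x,q).
\end{equation}
The KL property is recalled in the Appendix.

\begin{theorem}\label{thm2}
Let Assumption \ref{A1} hold. Suppose that $h$ is strongly convex, that $\nabla h$ and $\nabla E$ are Lipschitz on every bounded subset of $\inte\dom h$, that $\{x:f_\beta(x)\le f_\beta(x^0)\}$ is bounded, and that $F$ is a KL function. Let $\inf_k\delta^k>0$ and $\sum_k|\mu^k-\mu|<\infty$. Then
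\[
\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty,
\]
and the limit $x^*$ of $\{x^k\}$ satisfies $0\in\nabla E(x^*)+\beta\partial R(x^*)$. If $\beta>0$, or if $R^*$ is locally strongly convex, then $\{p^k\}$ converges as well.
\end{theorem}

This contains the second main theorem of \cite{ZZY}. The Lipschitz hypothesis is their Assumption 4.4. Their parameters satisfy $\mu^k\ge\mu>0$, $\sum_k(\mu^k-\mu)<\infty$ and $\delta^k\mu^k>\tau>0$, so $\{\mu^k\}$ is bounded and $\inf_k\delta^k>0$.

\begin{proof}
\emph{Step 1: estimates.} The gradient $\nabla h$ is bounded on bounded subsets of $\inte\dom h$, but it blows up at any boundary point. So there are no boundary points, and $\dom h=\EE$. Consequently $R$ and $f_\beta$ are finite and continuous on $\EE$.

By Lemma \ref{key}, the iterates stay in the bounded level set. Hence $\{x^k\}$ and $\{p^k\}$ are bounded, and $f_\beta(x^k)$ decreases to a finite limit $f^*$. Put
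\[
e_k:=f_\beta(x^k)-f^*,\quad d_k:=\|x^{k+1}-x^k\|,\quad b_k:=d_{k-1}+|\mu^{k-1}-\mu|,\quad s^k:=(x^k,p^{k-1}).
\]
Lemma \ref{key} and strong convexity give a constant $c>0$ with
\begin{equation}\label{dec}
cd_k^2\le e_k-e_{k+1},
\end{equation}
so $d_k\to0$ and $b_k\to0$. Since $0\le D_R^{p^{k-1}}(x^k,x^{k-1})\le\langle p^k-p^{k-1},x^k-x^{k-1}\rangle\to0$, \eqref{sur} gives
\begin{equation}\label{val}
e_k\le F(s^k)-f^*\to0.
\end{equation}
Next let $w^k:=\nabla E(x^k)+\beta p^k+\mu(p^k-p^{k-1})$. By \eqref{opt},
\[
w^k=\nabla E(x^k)-\nabla E(x^{k-1})-\frac{\nabla h(x^k)-\nabla h(x^{k-1})}{\delta^{k-1}}+(\mu-\mu^{k-1})(p^k-p^{k-1}).
\]
With \eqref{sur}, this gives a constant $M>0$ such that
\begin{equation}\label{err}
\dist(0,\partial F(s^k))\le\|w^k\|+\mu d_{k-1}\le Mb_k.
\end{equation}

\emph{Step 2: finite length.} Let $K:=\{k\ge1:2d_k>b_k\}$ be the set of long steps. For $k\in K$ we have $d_k>0$, and hence $e_k>0$ by \eqref{dec}.

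Let $(\bar x,\bar p)$ be a cluster point of $\{s^k\}$. As $d_k\to0$ and $\partial R$ has closed graph, $\bar p\in\partial R(\bar x)$. By \eqref{sur}, $F(\bar x,\bar p)=f_\beta(\bar x)=f^*$ and $\partial F(\bar x,\bar p)\ne\emptyset$. Let $U$ and $\varphi$ be the open neighborhood and the concave function given by the KL property at this point. For all large $k\in K$ with $s^k\in U$, \eqref{val}, \eqref{err} and the monotonicity of $\varphi'$ give
\[
1\le\varphi'\big(F(s^k)-f^*\big)\,Mb_k\le2M\varphi'(e_k)\,d_k.
\]
Multiplying by $cd_k$ and using \eqref{dec} and concavity, we obtain
\[
cd_k\le2M\varphi'(e_k)(e_k-e_{k+1})\le2M\big(\varphi(e_k)-\varphi(e_{k+1})\big).
\]
The differences on the right are nonnegative for all large $k$, and they telescope. So $d_k$ is summable over $\{k\in K:s^k\in U\}$.

Finitely many such sets $U$ cover the compact set of cluster points, and their union contains $s^k$ for all large $k$. Therefore $\sum_{k\in K}d_k<\infty$. Since $d_k\le b_k/2$ for the remaining $k\ge1$,
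\[
\sum_{k=1}^nd_k\le\sum_{k\in K}d_k+\frac12\sum_{k=0}^{n}d_k+\frac12\sum_{k=0}^\infty|\mu^k-\mu|.
\]
Absorbing the middle sum into the left side shows that $\sum_kd_k<\infty$. In particular, $\{x^k\}$ converges to some $x^*$.

\emph{Step 3: the limit.} All cluster points of the bounded sequence $\{p^k\}$ lie in $\partial R(x^*)$. By \eqref{err}, $w^k\to0$, that is,
\begin{equation}\label{rec}
\beta p^k+\mu(p^k-p^{k-1})\to-\nabla E(x^*).
\end{equation}
If $\beta=0$, averaging \eqref{rec} gives $-\nabla E(x^*)=\lim_n\mu(p^n-p^0)/n=0$.

If $\beta>0$, put $p^*:=-\nabla E(x^*)/\beta$. Then \eqref{rec} reads $(\beta+\mu)(p^k-p^*)-\mu(p^{k-1}-p^*)\to0$. So the finite number $\lambda:=\limsup_k\|p^k-p^*\|$ satisfies $(\beta+\mu)\lambda\le\mu\lambda$. Hence $p^k\to p^*$, and $p^*\in\partial R(x^*)$.

Finally, by \eqref{fenchel}, $R^*$ is affine on the convex set $\partial R(x^*)$. If $R^*$ is locally strongly convex, this set is a single point, and $\{p^k\}$ converges to it.
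\end{proof}

The same proof applies if the gradients are Lipschitz only on compact subsets of $\inte\dom h$, provided that the iterates stay in one such subset. One simply omits the first paragraph of Step 1.

\section{Application to inverse problems}\label{s5}
Both examples of \cite[Section 5]{ZZY} now admit sharper conclusions. In each, $R=\|\cdot\|_1$.

\subsection{A convex example: Linear inverse problems}
Let $A=(a_{ij})$ have nonnegative entries and no zero row, let $b$ have positive entries, and let $\epsilon\ge0$. On the nonnegative orthants, take
\[
h(x)=\sum_jx_j\log x_j+\frac\epsilon2\|x\|^2,\qquad
\ell(u)=\sum_i\Big(u_i\log\frac{u_i}{b_i}-u_i+b_i\Big)+\frac\epsilon2\|u-b\|^2,
\]
and set $E=\ell\circ A$. The Cauchy--Schwarz inequality gives $(Av)_i^2\le(Ax)_i\sum_ja_{ij}v_j^2/x_j$ for $x>0$. Comparing Hessians, we get \textbf{(LC)} with $L=\max\{\|A\|^2,\max_j\sum_ia_{ij}\}$. Assumption \ref{A2} holds because $D_h(u,z)$ is coercive in $z$ and tends to $0$ as $z\to u$, while $R$ is Lipschitz. The only minimizer of $\ell$ is $b$. Theorem \ref{thm1} therefore gives the following result, which has no boundary alternative and does not need $A$ to be surjective.

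\begin{corollary}
Suppose that $Ax=b$ has a nonnegative solution. Let $\beta=0$, let the parameters be constant, and let $x^0>0$. Then $\{x^k\}$ converges to the unique minimizer of $h+\delta\mu\|\cdot\|_1-\langle y^0,\cdot\rangle$ on $\{x\ge0:Ax=b\}$.
\end{corollary}

\subsection{A nonconvex example: Quadratic inverse problems}
For symmetric matrices $A_i$ and $\epsilon>0$, take
\[
E(x)=\frac14\sum_{i=1}^m(x^TA_ix-b_i)^2+\frac\epsilon2\|x\|^2,\qquad h(x)=\frac14\|x\|^4+\frac12\|x\|^2.
\]
Condition \textbf{(LC)} holds for large $L$, because $\nabla^2h(x)\succeq(1+\|x\|^2)I$ and $\nabla^2E$ grows at most quadratically; see \cite[Lemma 5.1]{BSTV} for an explicit constant. The function $f_\beta$ is coercive. The surrogate $F$ is proper, lsc and semialgebraic, and every such function is KL \cite[Theorem 3]{BST}. Thus Theorem \ref{thm2} applies.

\begin{corollary}
Let $\inf_k\delta^k>0$ and $\sum_k|\mu^k-\mu|<\infty$ for some $\mu>0$. For every $\beta\ge0$, the sequence $\{x^k\}$ has finite length and converges to a critical point of $E+\beta\|\cdot\|_1$.
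\end{corollary}

Criticality for $\beta>0$ does not follow from \cite[Theorem 4.2]{ZZY}. Here $R^*$ is the indicator function of a cube, which is not locally strongly convex.

\section{Concluding remarks}\label{s6}
Both theorems rest on the Armijo inequality of Lemma \ref{key}. In the convex case it makes the Bregman distances converge, and the limit function determines the limit point. In the nonconvex case it makes the long steps summable, and these control all the others. Theorem \ref{thm2} does not cover iterates that approach the boundary of $\dom h$. It would be interesting to know whether the scaled KL property used in \cite{CFS} can handle that case for linearized Bregman iterations.

\section*{Appendix}
For a proper lsc function $F$, we write $\partial F$ for the limiting subdifferential. We use only that $\partial F(s)$ contains every $r$ with $F(s')\ge F(s)+\langle r,s'-s\rangle+o(\|s'-s\|)$. The vector in \eqref{sur} is of this kind.

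\begin{definition}[KL property, \cite{BST}]
A proper lsc function $F$ has the KL property at $\bar s\in\dom\partial F$ if there are $\eta>0$, an open neighborhood $U$ of $\bar s$, and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and with a positive continuous derivative on $(0,\eta)$, such that
\[
\varphi'\big(F(s)-F(\bar s)\big)\dist(0,\partial F(s))\ge1
\]
whenever $s\in U$ and $0<F(s)-F(\bar s)<\eta$. It is a KL function if this holds at every $\bar s\in\dom\partial F$.
\end{definition}

\end{document}
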